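\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ps}{\mathsf{p}}
\newcommand{\ap}[2]{\bigl(#1 \bigm| #2\bigr)}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title[Limits of Implicit Moment Matching]
{The Limits of Implicit Moment Matching:\\ Weights and Distributions}
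\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pereira, Kileel and Kolda showed that the Frobenius distance between $d$th moments of Gaussian mixtures in $\R^n$ can be evaluated in time polynomial in $n$ and $d$, although the tensors have $n^d$ entries. We determine how far this extends to other norms and other distributions. We allow every inner product on moments that is invariant under relabeling of coordinates, and components that are affine images of any nondegenerate exchangeable random vector. One integer $r$, read off from expansions in power sums, governs the cost. Polynomially many calls to the Gaussian formula suffice when $r$ is bounded. Conversely, every algorithm built from tensor contractions needs $n^{\Omega(r)}$ operations, and an arbitrary arithmetic algorithm also computes permanents of order $\lfloor r/8\rfloor$. We find $r=0$ for elliptical components and rotation-invariant weights, but $r=\Omega(d)$ for the statistically optimal weighting of a simple Gaussian mixture. For entrywise product weights and i.i.d.\ sources, the Frobenius norm with Gaussian sources is the only tractable case: under mild growth conditions, every other choice is NP-hard to approximate within a factor $\exp(d^{1-\delta})$, already for one component.
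\end{abstract}

\maketitle

\section{Introduction}

The method of moments fits a mixture model by matching its moment tensors to those of the data. For Gaussian mixture models (GMMs), \citet{PKK} made this practical in high dimension. They showed that the objective can be evaluated \emph{implicitly}, with $O(dn^3+d^2)$ operations for each pair of components and without forming a tensor of size $n^d$.

Their method makes two choices: the components are Gaussian, and the residual is measured in the Frobenius norm. There are good reasons to change both. Clusters are often skewed or heavy-tailed, and the statistically optimal norm weights the residual by the inverse covariance of the sample moments \citep{Hansen}. In this work, we classify the changes under which implicit evaluation remains possible. Roughly speaking, both the norm and the distribution must stay within bounded degree of being invariant under rotations.

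\subsection{Mixture Models and Weighted Moments}

A \emph{source} is a random vector $S\in\R^n$ with exchangeable coordinates and finite moments up to order $d$. A \emph{component} is an affine image
\[
 X=\mu+AS,\qquad \mu\in\R^n,\quad A\in\R^{n\times n}.
\]
The source $S\sim\N(0,I)$ gives the Gaussians, with covariance $\Sigma=AA^\top$.

Let $\mathbf v(x)=(x,x^{\otimes2},\dots,x^{\otimes d})$. A \emph{weighting} is a symmetric bilinear form $\langle\cdot,\cdot\rangle_W$ on tuples of symmetric tensors of orders $1,\dots,d$ that is unchanged when the $n$ coordinates are relabeled. It may couple different entries and different orders. Given observations $x_1,\dots,x_p$, the objective is
\[
 F=\Bigl\|\sum_{j=1}^m\lambda_j\,\E\,\mathbf v(X_j)-\frac1p\sum_{i=1}^p\mathbf v(x_i)\Bigr\|_W^2 .
\]
Its basic ingredient is the inner product of the moments of two independent components $X$ and $\tilde X$,
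\[
 \Psi(\mu,A,\tilde\mu,\tilde A)=\E\,K(X,\tilde X),
 \qquad\text{where}\quad K(x,y)=\langle\mathbf v(x),\mathbf v(y)\rangle_W .
\]
Up to a constant, $F$ is a linear combination of $m^2+mp$ values of $\Psi$. Conversely, if $m=2$ and the only observation is $0$, then $2\Psi=4F(\frac12,\frac12)-F(1,0)-F(0,1)$, where the arguments are $(\lambda_1,\lambda_2)$. It therefore suffices to study $\Psi$.

\subsection{The Cost of Exact Evaluation}

The kernel $K$ and the truncated moment generating function
\[
 G(z)=\sum_{k=0}^d\E(z^\top S)^k/k!
\]
are polynomials in the power sums $\sum_ix_i^ay_i^b$ and $\sum_iz_i^a$, respectively. Call a power sum \emph{heavy} if its degree is at least three. Let $r$ be the largest number of heavy factors in a term of $K$ or $G$. Our first result says that this number determines the cost. It assumes a mild nondegeneracy condition (Definition~\ref{def:nondeg}), which holds, for example, if $W$ is positive definite and $S$ has a density.

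\begin{nnthm}[Preview of Theorems~\ref{thm:upper}, \ref{thm:width} and \ref{thm:circuit}]
Let $n\ge(d+1)^6$.
\begin{enumerate}
\item[(A)] $\Psi$ can be evaluated with $n^{3r+3}(2d)^{O(r+1)}$ arithmetic operations.
\item[(B)] Every program that evaluates $\Psi$ by tensor contractions has a step with $\Omega(r)$ indices, and hence a loop of length $n^{\Omega(r)}$.
\item[(C)] The permanent of order $\lfloor r/8\rfloor$ is a linear combination of $(d+1)^2$ values of $\Psi$.
\end{enumerate}
\end{nnthm}

The algorithm in (A) consists of calls to the formula of \citet{PKK}. Thus, subject to standard conjectures, that formula accounts for every tractable case in this class (Corollary~\ref{cor:dichotomy}). Part (B) needs no conjecture.

\subsection{Applications to Parameter Estimation}

\subsubsection{Other components}
We have $r=0$ for elliptical and certain skewed sources, with any rotation-invariant weighting. For fixed $d$, these cost $O(n^3)$ per pair, as Gaussians do. In contrast, if the coordinates of $S$ are i.i.d.\ and not Gaussian, then $r=\Omega(d)$, and no invariant norm helps.

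\subsubsection{Optimal weighting}
For a GMM with equidistant means and identity covariances, the optimal weighting generically has $r\ge\lfloor d/3\rfloor-1$ (Proposition~\ref{prop:hansen}). The usual objection to this weighting is that a huge matrix must be estimated and inverted. Our bound applies even if that work is free.

\subsubsection{Approximate evaluation}
One might hope that only exact evaluation is difficult. Consider the norms $\|\cdot\|_w$ that weight an entry by $\prod_aw_{\alpha_a}$, where $\alpha_a$ is the number of its indices equal to $a$. They include masking the diagonals, counting each distinct moment once, and weighting for missing data.

\begin{nnthm}[Preview of Theorem~\ref{thm:approx}]
Fix such a norm and an i.i.d.\ source, both satisfying mild growth conditions, and fix $\delta>0$. Unless the norm is Frobenius and the source is Gaussian, it is NP-hard to approximate $\|\E(AS)^{\otimes d}\|_w$ within a factor $\exp(d^{1-\delta})$.
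\end{nnthm}

\subsection{Approach and Tools}

We use the correspondence between symmetric tensors and polynomials, in which $\Psi$ becomes a pairing of $K$ with two copies of $G$. Power sums of degree at most two lead to Gaussian calculations, and each heavy factor costs one additional loop. For the lower bounds, we arrange the heavy factors as the vertices of an expander, or use them to simulate powers of a cubic form. For approximation, we repeat each coordinate many times. This isolates the first cumulant at which the weights or the source depart from the tractable case, and turns the norm into a maximum over a sphere.

\subsection{Related Work}

Implicit moment computations were introduced by \citet{SK} for point masses and extended to GMMs by \citet{PKK}. The closest later works give further positive cases. \citet{ZK} treat the masked norm for components with independent coordinates, and they evaluate its kernel through power sums. \citet{ZMXS} use one adaptive weight per moment order as an affordable substitute for the optimal weighting; see \citet{BBE} for the statistical effect of weighting. We are not aware of an earlier classification of the tractable norms or distributions.

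One negative case is classical. An entry of a centered Gaussian moment is a hafnian \citep{Isserlis}, so the masked norm with $n=d$ is as hard as the permanent \citep{Valiant}. That argument relies on vanishing weights. Hard entries alone imply nothing about a norm, as the Frobenius norm shows.

Several of our tools come from complexity theory. Functions of boundedly many quadratic forms were integrated efficiently by \citet{Barvinok}. The relation between contraction and treewidth appears in \citet{MS} and, for $U$-statistics, in \citet{CLZ}. \citet{CDM} established the principle that a linear combination of homomorphism counts is as hard as its hardest term. Algebraic versions are due to \citet{DPS25} and \citet{DPS26}, and the latter derive VNP-hardness from large treewidth. Theorem~\ref{thm:width} uses this principle; what is new there is the determination of the treewidth from $K$ and $G$. Our reduction from the permanent is direct and loses only a constant factor in $r$. The form of the classification follows that of \citet{Curticapean} for immanants. Finally, high powers were used to reduce optimization to integration by \citet{BBDKV}, among others.

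\subsubsection{A parallel in quantum optics}
Overlaps of Gaussian states are easy to compute, and \citet{CW} give a simulation algorithm whose cost is exponential in the amount of non-Gaussianity of the state and the measurement. Here the source plays the role of the state, and the weighting that of the measurement.

\section{Preliminaries}

\subsection{Tensors and a pairing of polynomials}

Write $[n]=\{1,\dots,n\}$. For a polynomial $f=\sum f_\alpha z^\alpha$ and a formal power series $g=\sum g_\alpha z^\alpha$ over $\C$, define the bilinear pairing
\[
 \ap fg=f(\partial)g\big|_{z=0}=\sum_\alpha\alpha!\,f_\alpha g_\alpha .
\]
We use the following standard properties. Forms of different degrees are orthogonal, and the pairing factors over disjoint sets of variables. Moreover,
\begin{gather*}
 \ap{f}{e^{x^\top z}}=f(x),\qquad \ap{z_if}{g}=\ap{f}{\partial_ig},\\
 \ap{f(z)}{g(U^\top z)}=\ap{f(Uu)}{g(u)}
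\end{gather*}
for every matrix $U$. For real symmetric tensors $\T,\T'$ of order $k$, the forms $\langle\T,z^{\otimes k}\rangle$ and $\langle\T',z^{\otimes k}\rangle$ pair to $k!\langle\T,\T'\rangle$. Finally, by the formula of \citet{Isserlis}, $\ap{z_{i_1}\cdots z_{i_k}}{e^{z^\top Cz/2}}$ for symmetric $C$ is the sum, over perfect matchings of $[k]$, of the product of $C_{i_si_t}$ over the matched pairs $\{s,t\}$.

Since $K$ has degree at most $d$ in each argument, we obtain
\begin{equation}\label{eq:pairing}
 \Psi(\mu,A,\tilde\mu,\tilde A)
 =\ap{K(x,y)}{e^{\mu^\top x}G(A^\top x)\,e^{\tilde\mu^\top y}G(\tilde A^\top y)} .
\end{equation}
In particular, $\Psi$ is a polynomial of degree at most $2d$, and it is defined for complex arguments.

\subsection{Inner products of Gaussian moments}

For a vector $\mu$ and a symmetric matrix $\Sigma$, not necessarily positive definite, let $\M^{(k)}(\mu,\Sigma)$ be the symmetric tensor such that $\langle\M^{(k)},z^{\otimes k}\rangle/k!$ is the degree-$k$ part of $\exp(\mu^\top z+\frac12z^\top\Sigma z)$. The Bell polynomials are defined by $\sum_kB_k(\kappa_1,\dots,\kappa_k)t^k/k!=\exp(\sum_{j\ge1}\kappa_jt^j/j!)$.

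\begin{proposition}[{\citealp[Proposition~3.3 and Lemma~A.4]{PKK}}]\label{prop:pkk}
We have $\langle\M^{(k)}(\mu,\Sigma),\M^{(k)}(\tilde\mu,\tilde\Sigma)\rangle=B_k(\kappa_1,\dots,\kappa_k)$, where, with $Z=\Sigma\tilde\Sigma$,
\[
 \kappa_j=\begin{cases}
 (j-1)!\trace(Z^{j/2})+\frac{j!}2\bigl(\mu^\top\tilde\Sigma Z^{j/2-1}\mu+\tilde\mu^\top Z^{j/2-1}\Sigma\tilde\mu\bigr)&j\text{ even},\\
 j!\,\tilde\mu^\top Z^{(j-1)/2}\mu&j\text{ odd}.
 \end{cases}
\]
All these inner products for $k\le d$ are computable with $O(dn^3+d^2)$ operations.
\end{proposition}

\subsection{Power sums and heavy degree}

Throughout, $n\ge4d$. Let $\Gamma=\{0,\dots,d\}^2\setminus\{(0,0)\}$ and
\[
 \ps_{ab}(x,y)=\sum_{i=1}^nx_i^ay_i^b\quad\text{for }(a,b)\in\Gamma,
 \qquad \ps_a(z)=\sum_{i=1}^nz_i^a\quad\text{for }a\in[d].
\]
For a multiset $\Lambda$ of such subscripts, called its \emph{parts}, let $\ps_\Lambda$ be the corresponding product. The products of degree at most $n$ form a basis of the relabeling-invariant polynomials of degree at most $n$. Indeed, $\ps_\Lambda$ is a positive multiple of the orbit sum of a monomial with exponents $\Lambda$, plus orbit sums of monomials involving fewer coordinates. Hence there are unique expansions
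\[
 K=\sum_\Lambda c_\Lambda\ps_\Lambda,\qquad G=\sum_\lambda g_\lambda\ps_\lambda
\]
in products of degree at most $d$ in each argument. Let $c_*$ be the coefficient of $\ps_{11}^d$ in $K$, and let $g_j$ be the coefficient of $\ps_2^j$ in $G$.

\begin{definition}[Heavy degree]
A part is \emph{heavy} if its power sum has total degree at least three. The \emph{heavy degree} $r(f)$ of an invariant polynomial $f$ is the largest number of heavy parts, counted with multiplicity, in a term of its expansion. We set
\[
 r=\max\{r(K),r(G)\}\le d,\qquad R=r(K)+2r(G)\le3r .
\]
\end{definition}

\begin{definition}[Nondegeneracy]\label{def:nondeg}
The pair $(W,S)$ is \emph{nondegenerate} if $c_*\ne0$ and $g_j\ne0$ for all $j\le d/2$.
\end{definition}

\begin{lemma}
Let $\Delta_j(z)=\prod_{i=1}^j(z_{2i-1}-z_{2i})$. Suppose that $W$ is positive definite on the symmetric tensors of order $d$ supported on entries with distinct indices, and that $\Delta_{\lfloor d/2\rfloor}(S)$ is not almost surely zero. Then $(W,S)$ is nondegenerate.
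\end{lemma}

\begin{proof}
The polynomial $\Delta_j$ is multilinear and is annihilated by $\sum_i\partial_i$. Thus $\Delta_d(x)\Delta_d(y)$ is orthogonal to every multiple of $\ps_{ab}$ with $(a,b)\ne(1,1)$, and its pairing with $K$ is a multiple of $c_*$. This pairing equals $\langle\T,\T\rangle_W>0$, where $\T=\Delta_d(\partial)x^{\otimes d}$. Likewise, $\Delta_j^2$ is orthogonal to every multiple of $\ps_a$ with $a\ne2$. So for $2j\le d$, the positive number $\E\Delta_j(S)^2=\ap{\Delta_j^2}{G}$ is a multiple of $g_j$.
\end{proof}

\section{Implicit Computation for Bounded Heavy Degree}

We count additions and multiplications. Constants that depend only on $W$ and the law of $S$ are regarded as precomputed, both here and in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:upper}
The polynomial $\Psi$ can be evaluated by at most $n^R(2d+1)^{2R+9}$ applications of Proposition~\ref{prop:pkk}, in dimension $2n$ and up to order $2d$. The total cost is $n^{R+3}(2d)^{O(R+1)}$.
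\end{theorem}

\begin{proof}
Write out the sum in each heavy factor of $K$, and pad each term with factors $1=\sum_{i}1/n$. With $\rho=r(K)$, this gives
\begin{equation}\label{eq:loops}
 K=\sum_{i\in[n]^\rho}f(\ps_{10},\ps_{01},\ps_{20},\ps_{11},\ps_{02},x_{i_1},y_{i_1},\dots,x_{i_\rho},y_{i_\rho})
\end{equation}
for a fixed polynomial $f$ in $2r(K)+5$ variables. In the same way, $G(A^\top x)G(\tilde A^\top y)$ is a sum of $n^{2r(G)}$ values of a fixed polynomial in $2r(G)+4$ variables. In both sums, every argument is a linear or quadratic form in $z=(x,y)$.

By the invertibility of Vandermonde matrices, a monomial $\xi^k$ agrees up to degree $2d$ with a linear combination of $1,e^\xi,\dots,e^{2d\xi}$. So a polynomial in $b$ variables agrees up to degree $2d$ with a linear combination of $(2d+1)^b$ exponentials of linear forms. Therefore, up to degree $2d$, the two sides of the pairing \eqref{eq:pairing} are fixed linear combinations of
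\[
 n^{r(K)}(2d+1)^{2r(K)+5}\qquad\text{and}\qquad n^{2r(G)}(2d+1)^{2r(G)+4}
\]
series of the form $\exp(\ell^\top z+\frac12z^\top Bz)$. Each pair $(\ell,B)$ is computable with $O(n^3)$ operations. The degree-$k$ parts of two such series pair to $\langle\M^{(k)}(\ell,B),\M^{(k)}(\ell',B')\rangle/k!$. Summing over $k\le2d$ and over all pairs of series gives $\Psi$.
\end{proof}

Reverse-mode differentiation gives all gradients at a constant multiple of this cost.

\section{Lower Bounds for Exact Computation}\label{sec:lower}

In this section $(W,S)$ is nondegenerate. We use one observation twice. Each heavy pair $(a,b)$ is entrywise at least one of the four pairs with sum three. Hence we can fix $(a',b')$ with $a'+b'=3$ such that
\begin{equation}\label{eq:class}
 \text{some term of $K$ has at least $r(K)/4$ parts $(a,b)\ge(a',b')$.}
\end{equation}
In particular, $a'k\le d$ and $b'k\le d$ whenever $k\le r(K)/4$.

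\subsection{Tensor contraction programs}

\begin{definition}[Contraction program]
A \emph{contraction program of width $q\ge2$} starts from $\mu,A,\tilde\mu,\tilde A$, the identity matrix, the all-ones vector and scalar constants. Each step forms a linear combination of earlier arrays, or an Einstein summation of earlier arrays that mentions at most $q$ distinct indices, free or summed. All indices range over $[n]$.
\end{definition}

A summation with $q$ indices is a loop of length $n^q$. Proposition~\ref{prop:pkk}, together with the step $\Sigma=AA^\top$, is a program of width three. In the next theorem the program may have any length and may depend on $n$.

\begin{theorem}\label{thm:width}
There is an absolute constant $c>0$ such that the least width of a contraction program for $\Psi$ lies between $cr$ and $R+3$.
\end{theorem}

A \emph{network} $H$ is a directed multigraph whose edges are labeled $A$ or $\tilde A$, and whose vertices may carry any number of marks $\mu$ and $\tilde\mu$. Unmarked isolated vertices are excluded. Its polynomial $h_H$ is the sum, over all maps from its vertices to $[n]$, of the product of the indicated entries. Recall that a tree decomposition of a graph is a tree of vertex sets, called bags, such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The \emph{treewidth} is the least possible size of the largest bag, minus one. It does not increase under deletion or edge contraction. The following lemma is standard, and we include its proof in Appendix~\ref{app:width}.

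\begin{lemma}\label{lem:networks}
Let $f$ be a linear combination, with nonzero coefficients, of polynomials $h_H$ of degree at most $2d$ for nonisomorphic networks $H$. If their largest treewidth is $t$, then the least width of a contraction program for $f$ is $\max\{2,t+1\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
By \eqref{eq:pairing},
\[
 \Psi=\sum_{\Lambda,\lambda,\tilde\lambda}c_\Lambda g_\lambda g_{\tilde\lambda}
 \ap{\ps_\Lambda(x,y)}{e^{\mu^\top x}\ps_\lambda(A^\top x)\,e^{\tilde\mu^\top y}\ps_{\tilde\lambda}(\tilde A^\top y)} .
\]
Apply the product rule. A derivative $\partial/\partial x_i$ either hits the exponential, giving $\mu_i$, or hits a factor $(A^\top x)_j$, giving $A_{ij}$. Every such factor must be hit exactly once, and the same holds for $y$. So the pairing is a combination, with positive integer coefficients, of all networks of the following type.
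\begin{itemize}
\item For each part $(a,b)$ of $\Lambda$ there is a \emph{row vertex}. Its outgoing $A$-edges and $\mu$-marks number $a$ in total, and its outgoing $\tilde A$-edges and $\tilde\mu$-marks number $b$.
\item For each part $a$ of $\lambda$ (respectively $\tilde\lambda$) there is a \emph{column vertex} with $a$ incoming $A$-edges (respectively $\tilde A$-edges).
\end{itemize}
A network determines its type $(\Lambda,\lambda,\tilde\lambda)$, so there is no cancellation. It occurs in $\Psi$ exactly when $c_\Lambda g_\lambda g_{\tilde\lambda}\ne0$.

Such a network has at most $R$ vertices of degree three or more. Deleting them leaves paths and cycles, so its treewidth is at most $R+2$. This proves the upper bound.

For the lower bound we may assume $r\ge8$. Put $k=2\lfloor r/8\rfloor$. There is a $3$-regular bipartite multigraph $H_0$ on $k$ vertices with treewidth $\Omega(k)$, because $3$-regular bipartite Ramanujan multigraphs exist for every even number of vertices \citep{MSS} and bounded-degree expanders have linear treewidth \citep{GM}. It suffices to find a network in $\Psi$ that contains a subdivision of $H_0$.

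Suppose $r=r(K)$. Take $\Lambda$ from \eqref{eq:class}, and identify $k$ of its parts $(a,b)\ge(a',b')$ with the vertices of $H_0$. Split the edges of $H_0$ into three perfect matchings. Label $a'$ of the matchings $A$ and the other $b'$ of them $\tilde A$, and subdivide each edge by a column vertex. Complete all row vertices with marks. This network occurs, since $c_\Lambda g_{a'k/2}g_{b'k/2}\ne0$.

Suppose $r=r(G)$. Take a term $\lambda$ of $G$ with $r$ heavy parts, and take $d$ row vertices of type $(1,1)$. Join the column vertices of $\lambda$ to disjoint sets of rows. Identify $k$ heavy columns with the vertices of $H_0$, and assign three rows of each to the three incident edges. For every edge of $H_0$, join its two rows to a new $\tilde A$-column of degree two. Complete the rows with marks. This network occurs, since $3k\le d$ and $c_*g_\lambda g_{3k/2}\ne0$.
\end{proof}

\subsection{Arbitrary arithmetic algorithms}

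Contraction programs do not include, for instance, fast matrix multiplication. We now give a reduction that applies to every arithmetic circuit. For a simple graph $H$ with an $N\times N$ matrix $Y^{st}$ of variables on each edge $st$, let
\[
 Z_H(Y)=\sum_{\phi:V(H)\to[N]}\ \prod_{st\in E(H)}Y^{st}_{\phi(s)\phi(t)} .
\]

\begin{theorem}\label{thm:circuit}
Let $r\ge8$, $N\ge1$ and $n\ge N(d+1)^6$. Each of the following is a fixed linear combination of at most $(d+1)^2$ values of $\Psi$, at complex arguments that are affine in $Y$:
\begin{enumerate}
\item[(a)] the permanent of a matrix $Y$ of order $\lfloor r/8\rfloor$;
\item[(b)] $Z_H(Y)$, for any connected graph $H$ with between $1$ and $r/8$ edges.
\end{enumerate}
\end{theorem}

The first step is to treat the power sums as free variables, an idea used for symmetric polynomials by \citet{BJ}. The proof below adapts the argument of \citet{BT} that maximum rank is at most twice generic rank.

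\begin{lemma}[Prescribing power sums]\label{lem:prescribe}
Let $u$ and $v$ be disjoint lists with $s$ variables in total. For each $(a,b)\in\Gamma$, let $P_{ab}(u,v)$ be a form, possibly zero, of degree $a$ in $u$ and degree $b$ in $v$. Then there are complex matrices $U,V$ with at most $2(d+1)^s$ rows such that $\ps_{ab}(Uu,Vv)=P_{ab}(u,v)$ for all $(a,b)\in\Gamma$.
\end{lemma}

\begin{proof}
Let $\varphi:\C^s\to\C^D$ list the nonconstant monomials of degree at most $d$ in each of the two lists, so $D\le(d+1)^s$. Comparing coefficients, we must write a given vector $\tau\in\C^D$ as a sum of $2D$ values of $\varphi$, one for each row of $[\,U\ V\,]$. The partial derivatives of $\varphi$ at all points span $\C^D$, since a nonzero polynomial without constant term has a nonzero gradient. So the map $(\xi_1,\dots,\xi_D)\mapsto\sum_i\varphi(\xi_i)$ has surjective differential at some point, and its image contains a nonempty Zariski-open set $\Omega$. The sets $\Omega$ and $\tau-\Omega$ intersect, which gives the representation.
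\end{proof}

Stacking such blocks of rows adds the prescribed forms, and zero rows change nothing. The lemma also applies to the $\ps_a$, by taking $v$ empty.

\begin{proposition}\label{prop:cubic}
Let $P(t',t'')$ be a sum of $T$ monomials, each of degree two in the variables $t'$ and degree one in the variables $t''$, in which every variable occurs. Let $Q=Q'(t')+Q''(t'')$ be a quadratic form. If $k$ is even, $2\le k\le r/4$ and $n\ge4T(d+1)^5$, then $\ap{P^k}{e^Q}$ is a fixed linear combination of at most $(d+1)^2$ values of $\Psi$, at arguments affine in the coefficients of $Q$.
\end{proposition}

\begin{proof}
Let $u$ and $v$ be lists of variables that begin with new variables $u_0$ and $v_0$. For matrices $U,V,B,\tilde B$ with $n$ rows and $\sigma\in\C$, equation \eqref{eq:pairing} gives
\begin{equation}\label{eq:restrict}
 \Psi(\sigma U\mathbf e_0,UB^\top,V\mathbf e_0,V\tilde B^\top)
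 =\ap{K(Uu,Vv)}{e^{\sigma u_0}G(Bu)\,e^{v_0}G(\tilde Bv)} .
\end{equation}
We build each matrix by Lemma~\ref{lem:prescribe}, from at most $T+1$ blocks in five variables or $3T+1$ blocks in two variables. Thus $n$ rows suffice.

We first make the source imitate a Gaussian. Given a quadratic form $Q_0=\sum_it_i\ell_i(t)$ with $\ell_i$ linear, take for each $i$ a block with $\ps_2=t_i\ell_i$ and all other $\ps_a=0$, treating $\ell_i$ as a new variable. Then substitute $\ell_i(t)$. This gives a matrix $B[Q_0]$, affine in the coefficients of $Q_0$, with
\begin{equation}\label{eq:imitate}
 G(B[Q_0]\,t)=\sum_{j\le d/2}g_jQ_0(t)^j .
\end{equation}

\emph{Case 1: $r=r(K)$.} Write $K=f((\ps_{ab})_{(a,b)\in\Gamma})$. By \eqref{eq:class}, some $k$th partial derivative of $f$ in the variables $(a,b)\ge(a',b')$ is nonzero. So there are $z,\delta\in\C^\Gamma$, with $\delta$ supported on those variables, such that $\tau^k$ has a nonzero coefficient in $f(z+\tau\delta)$.

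Put $t'$ in the list $u$ if $a'\ge2$, and in $v$ otherwise. Put $t''$ in $u$ if $a'$ is odd, and in $v$ otherwise. Then $P$ has degrees $(a',b')$ in $(u,v)$, and $Q=Q_u(u)+Q_v(v)$. For each $\tau\in\{0,\dots,d\}$ choose $U,V$ with
\[
 \ps_{ab}(Uu,Vv)=z_{ab}\,u_0^av_0^b+\tau\delta_{ab}\,P\,u_0^{a-a'}v_0^{b-b'} .
\]
Then $K(Uu,Vv)=\sum_{l\le d}\tau^lP^l\phi_l(u_0,v_0)$ with $\phi_k(1,1)\ne0$. In \eqref{eq:restrict}, take $\sigma=1$, $B=B[Q_u]$ and $\tilde B=B[Q_v]$. Interpolation in $\tau$ extracts
\[
 \ap{P^k\phi_k}{e^{u_0+v_0}G(Bu)G(\tilde Bv)}
 =\phi_k(1,1)\,i!\,g_i\,j!\,g_j\,\ap{P^k}{e^Q},
\]
where $i=a'k/2$ and $j=b'k/2$ are at most $d/2$. The constant is nonzero.

\emph{Case 2: $r=r(G)$.} Let $u=(u_0,t',t'')$, and let $v$ be a second copy of these variables. Choose $U,V$ with $\ps_{11}=\tau\,u^\top v$ and all other $\ps_{ab}=0$. Interpolation in $\tau$ replaces $K(Uu,Vv)$ in \eqref{eq:restrict} by $c_*(u^\top v)^d$. As in Case~1, a second interpolation, over matrices $B$ with
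\[
 \ps_a(Bu)=z_au_0^a+\tau'\delta_aP\,u_0^{a-3}\qquad(\delta_1=\delta_2=0),
\]
replaces $G(Bu)$ by $P^k\phi(u_0)$, where $\phi\ne0$ has degree at most $d-3k$. The degree-$d$ part of $e^{\sigma u_0}P^k\phi(u_0)$ is $\beta(\sigma)P^ku_0^{d-3k}$ for a nonzero polynomial $\beta$. Fix $\sigma$ with $\beta(\sigma)\ne0$, and take $\tilde B=B[Q]$.

For any series $f$ and $g$, the pairing $\ap{(u^\top v)^d}{f(u)g(v)}$ is $d!$ times the pairing of their degree-$d$ parts. By \eqref{eq:imitate}, we have therefore extracted
\[
 c_*\,d!\,\beta(\sigma)\,j!\,g_j\,\ap{P^k}{e^Q},\qquad j=3k/2\le d/2 .
\]
Again the constant is nonzero. Each interpolation uses $d+1$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $\pi$ be a permutation of a finite set $I$, and let $C$ be a symmetric matrix indexed by $I$. With $t'=(\xi,\eta)$ and $t''=\zeta$, put
\[
 P=\sum_{i\in I}\xi_i\,\eta_{\pi(i)}\,\zeta_i,\qquad Q=\xi^\top\eta+\tfrac12\zeta^\top C\zeta .
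\]
The pairing $\ap{\xi^\alpha\eta^\beta}{e^{\xi^\top\eta}}$ is $\alpha!$ if $\alpha=\beta$ and zero otherwise. The multinomial theorem gives
\begin{equation}\label{eq:ring}
 \ap{P^k}{e^Q}=k!\sum_{|\alpha|=k,\ \alpha\circ\pi=\alpha}\ap{\zeta^\alpha}{e^{\zeta^\top C\zeta/2}} .
\end{equation}

For (a), let $k=2\lfloor r/8\rfloor$, let $\pi$ be a $k$-cycle on $I=[k]$, and let $C=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Only $\alpha=(1,\dots,1)$ appears in \eqref{eq:ring}. By Isserlis' formula, its term is the permanent of $Y$.

For (b), let $k=2|E(H)|$. Let $I$ consist of the triples $(s,t,i)$ with $s,t$ adjacent and $i\in[N]$. For fixed $(s,i)$, let $\pi$ cycle through the neighbors $t$ of $s$. Let $C$ join $(s,t,i)$ and $(t,s,j)$ with entry $Y^{st}_{ij}$, and let all its other entries vanish. An invariant $\alpha$ depends only on $(s,i)$. Its term vanishes unless $\sum_i\alpha_{s,i}=\sum_i\alpha_{t,i}$ for every edge $st$. Since $H$ is connected and $|\alpha|=k$, all these sums are then one. So $\alpha$ encodes a map $V(H)\to[N]$, and \eqref{eq:ring} equals $k!\,Z_H(Y)$.

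In both cases $4T\le4kN\le dN$, so Proposition~\ref{prop:cubic} applies.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Suppose a nondegenerate pair $(W,S)$ is given for each $d$ and each $n\ge(d+1)^6$. If $r$ is bounded, then $\Psi$ has arithmetic circuits of size $(nd)^{O(1)}$. Conversely, suppose that $\Psi$ has such circuits and that $r\ge\rho(d)$ for some function $\rho$.
\begin{enumerate}
\item[(a)] If $\rho(d)=\Omega(d^\varepsilon)$ for some $\varepsilon>0$, then $\mathrm{VP}=\mathrm{VNP}$ over $\C$.
\item[(b)] If $\rho$ is unbounded, then $k$-cliques in $N$-vertex graphs are counted by arithmetic circuits of size $f(k)N^{O(1)}$, for some function $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}. For (a), Theorem~\ref{thm:circuit}(a) gives circuits of polynomial size for the permanent, which is VNP-complete \citep{Valiant}. For (b), choose $d$ with $\rho(d)\ge8\binom k2$ and apply Theorem~\ref{thm:circuit}(b) to the complete graph, with every $Y^{st}$ equal to the adjacency matrix.
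\end{proof}

The conclusion of (b) would contradict the algebraic form of the conjecture that counting cliques is not fixed-parameter tractable; see \citet{BE}.

\section{Applications to Sources and Weights}

\subsection{Sources}

\begin{example}
If $S$ is spherically symmetric, then $G$ is a polynomial in $\ps_2$, so $r(G)=0$. This covers elliptical components, including Student components with more than $d$ degrees of freedom. Next let $S=U\mathbf 1+VZ$, where the scalars $(U,V)$ are independent of $Z\sim\N(0,I)$. Then $G$ is a truncation of $\E\exp(U\ps_1+V^2\ps_2/2)$, so these skewed sources also have $r(G)=0$. Adding an independent outlier to one uniformly chosen coordinate of $Z$ gives $r(G)\le1$.
\end{example}

\begin{example}
If the coordinates of $S$ are i.i.d.\ with cumulants $\kappa_j$, then $G$ is a truncation of $\exp(\sum_j\kappa_j\ps_j/j!)$. For a non-Gaussian law with all moments finite, let $q\ge3$ be least with $\kappa_q\ne0$. Then $r(G)=\lfloor d/q\rfloor$, and Corollary~\ref{cor:dichotomy}(a) applies to every family of positive definite weightings.
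\end{example}

\subsection{Rotation-invariant and entrywise weights}

A rotation-invariant kernel is a polynomial in $\ps_{20},\ps_{11},\ps_{02}$, so $r(K)=0$. This includes the augmented objective of \citet{PKK} and the weights of \citet{ZMXS}.

Now let $(w_k)_{k\ge0}$ be a nonnegative sequence with $w_0=1$. For a tensor of order $d$, define
\[
 \|\T\|_w^2=\sum_{i\in[n]^d}\Bigl(\prod_{a=1}^nw_{\alpha_a(i)}\Bigr)\T_i^2,
 \qquad\alpha_a(i)=\#\{l:i_l=a\}.
\]
Replacing $w_k$ by $c^kw_k$ only rescales this seminorm, and we normalize $w_1=1$. The Frobenius norm has $w\equiv1$. The masked norm has $w_k=0$ for $k\ge2$. Counting each distinct moment once corresponds to $w_k=k!$. If coordinates are observed independently with probability $\rho\in(0,1)$, then weighting each entry by its chance of being observed corresponds to $w_k=\rho^{1-k}$ for $k\ge1$.

Put $f(t)=\sum_kw_kt^k/k!$ and $\log f(t)=t+\sum_{j\ge2}c_jt^j/j!$. Writing $[t^d]$ for the coefficient of $t^d$, the kernel is
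\begin{equation}\label{eq:product}
 K(x,y)=d!\,[t^d]\prod_{a=1}^nf(tx_ay_a)=B_d(\ps_{11},c_2\ps_{22},\dots,c_d\ps_{dd}).
\end{equation}
So $c_*=1$, and $r(K)=\lfloor d/j\rfloor$ if $j\ge2$ is least with $c_j\ne0$. The three non-Frobenius examples all have $r(K)=\lfloor d/2\rfloor$.

\begin{example}
Take a Gaussian source. If $d\le7$, every network in $\Psi$ has at most three vertices of degree three or more. It then contains no subdivision of the complete graph on four vertices, so its treewidth is at most two. Thus all entrywise weights cost $O(n^3)$ through order seven. If $d=8$ and $w_2\ne1$, then $\ps_{22}^4$ occurs in $K$. Two $4$-cycles, labeled $A$ and $\tilde A$ and subdivided, cover the complete graph on its four rows. So order eight is the first that requires a fourth index.
\end{example}

\subsection{Optimal weighting}

For data distributed as $X$, the optimal weighting of \citet{Hansen} is the inverse of the covariance of $\mathbf v(X)$.

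\begin{proposition}\label{prop:hansen}
Let $W$ be the optimal weighting for the GMM $\frac1n\sum_{j=1}^n\N(\delta\mathbf e_j,I)$. For all but finitely many $\delta\in\R$, we have $r(K)\ge\lfloor d/3\rfloor-1$.
\end{proposition}

\begin{proof}
We may assume $d\ge3$. Write $X=Z+\delta\mathbf e_J$, with $Z\sim\N(0,I)$ and $J$ independent and uniform on $[n]$. The covariance $C_\delta$ of $\mathbf v(X)$ is positive definite, invariant, and polynomial in $\delta$. Let
\[
 f(x)=\E K(x,Z)-\E K(x,X)=\mathbf v(x)^\top C_\delta^{-1}\bigl(\E\mathbf v(Z)-\E\mathbf v(X)\bigr).
\]
We first claim that $r(f)\le r(K)+1$. Substitute $y=Z+\delta\mathbf e_j$ in a summand of \eqref{eq:loops}. By Isserlis' formula, its expectation is a polynomial in $\ps_1(x)$, $\ps_2(x)$, the coordinates $x_{i_1},\dots,x_{i_\rho},x_j$, and Kronecker deltas among these $\rho+1$ indices. Summing a monomial over the indices creates at most $\rho+1$ further power sums. The substitution $y=Z$ is a special case, so the claim follows.

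The density of $X$ relative to $Z$ is $\frac1n\sum_je^{\delta x_j-\delta^2/2}=1+\sum_{k\ge1}\delta^k\ell_k(x)$, where $\ell_k$ has degree $k$ and leading form $\ps_k/(n\,k!)$. Let $\sum_k\delta^kb_k(x)$ be its formal reciprocal, so that $\deg b_k\le k$, and put $b=\sum_{k\le d}\delta^kb_k$. For each polynomial $g$, we have $\E\,b(X)g(X)=\E g(Z)+O(\delta^{d+1})$ as $\delta\to0$. Hence
\[
 \Cov\bigl(\mathbf v(X),b(X)\bigr)=\E\mathbf v(Z)-\E\mathbf v(X)+O(\delta^{d+1}).
\]
Since $C_\delta^{-1}$ is bounded near $\delta=0$, it follows that $f=b-b(0)+O(\delta^{d+1})$ coefficientwise.

Let $l=\lfloor d/3\rfloor$. The coefficient of $\ps_3^l$ in $b_k$ is zero for $k<3l$ and is $(-6n)^{-l}$ for $k=3l$. So its coefficient in $f$ is a rational function of $\delta$ of the form $(-6n)^{-l}\delta^{3l}+O(\delta^{3l+1})$. This has finitely many zeros, and elsewhere $r(f)\ge l$.
\end{proof}

\section{Hardness of Approximation}

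We now work in the Turing model. The input is a rational matrix $A$ and the order $d$, written in unary.

\begin{theorem}\label{thm:approx}
Fix weights with $w_0=w_1=1$ and $0\le w_k\le C_0^kk!$ for some constant $C_0$. Fix a law $\nu$ with mean zero, variance one, and a moment generating function that is finite near zero. Let $S$ have i.i.d.\ coordinates with law $\nu$, and let $\M=\E(AS)^{\otimes d}$.
\begin{enumerate}
\item[(a)] If $w\equiv1$ and $\nu=\N(0,1)$, then $\|\M\|_w^2$ is exactly computable in polynomial time.
\item[(b)] Otherwise, for every $\delta\in(0,1)$, it is NP-hard to approximate $\|\M\|_w$ within a factor $\exp(d^{1-\delta})$.
\end{enumerate}
\end{theorem}

Part (a) is Proposition~\ref{prop:pkk}. The factor in (b) is nearly the largest possible in this generality: for Gaussian sources and the missing-data weights, the Frobenius norm is itself an approximation within $\exp(O(d))$.

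We need three lemmas, proved in Appendix~\ref{app:approx}. The first is a version of the known hardness of optimizing forms on a sphere \citep{BBHKSZ,HL}, which we need for every degree and both signs. The other two are routine saddle-point estimates.

\begin{lemma}\label{lem:sphere}
Fix an integer $q\ge3$ and $\sigma=\pm1$. For a nonzero rational orthogonal projector $\Pi$ on $\R^s$, let
\[
 \opt(\Pi)=\max\Bigl\{\sigma\sum_{a=1}^su_a^q:\ \Pi u=u,\ \|u\|=1\Bigr\}.
\]
There is an integer $C$ such that computing $\opt(\Pi)$ to additive error $s^{-C}$ is NP-hard.
\end{lemma}

In the next two lemmas, $\varepsilon$ is at most a small absolute constant, and the implied constants are absolute.

\begin{lemma}\label{lem:coefficient}
Let $k\ge1$. If $h$ is analytic on $|t|\le8k$, has real coefficients, and satisfies $|h(t)|\le\varepsilon|t|$ there, then $k!\,[t^k]e^{t+h(t)}=\exp\bigl(h(k)+O(\varepsilon^2k+1)\bigr)$.
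\end{lemma}

\begin{lemma}\label{lem:moment}
Let $d$ be even and sufficiently large. Suppose a real random variable $Y$ satisfies $\E e^{tY}=\exp(t^2/2+g(t))$ on $|t|\le2\sqrt d$, where $g$ is analytic and $|g(t)|\le\varepsilon|t|^2$. Then
\[
 \E Y^d=(d-1)!!\,\exp\Bigl(\max_\pm g(\pm\sqrt d)+O(\varepsilon^2d+1)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Let $\Pi$ be a projector on $\R^s$. Below, $u$ ranges over the unit vectors in its range, and implied constants may depend on $w$, $\nu$ and $\delta$. For a large even $d$ and integers $L_1,L_2$, put $N_i=dL_i^2$ and
\[
 A=\frac1{dL_1L_2}\,\Pi\otimes\mathbf 1_{N_1}\mathbf 1_{N_2}^\top ,
\]
padded with zeros to a square matrix. Apart from zeros, $AS$ consists of $N_1$ copies of each coordinate of $Y/\sqrt{N_1}$. Here $Y=\Pi\bar S$, and the coordinates of $\bar S\in\R^s$ are independent sums of $N_2$ draws from $\nu$, divided by $\sqrt{N_2}$. By \eqref{eq:product},
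\[
 \|\M\|_w=\|\T\|_{\hat w},\qquad\text{where}\quad\T=\E Y^{\otimes d},\quad\sum_k\hat w_k\frac{t^k}{k!}=f(t/N_1)^{N_1}.
\]
Both $\log f$ and the cumulant generating function $\kappa(t)=\sum_j\kappa_jt^j/j!$ of $\nu$ are analytic near zero. Define
\begin{align*}
 h(t)&=N_1\log f(t/N_1)-t, & \mathsf b(u)&=\tfrac12\sum_ah(du_a^2),\\
 g_u(t)&=N_2\sum_a\kappa\bigl(tu_a/\sqrt{N_2}\bigr)-t^2/2, & \mathsf a(u)&=\max_\pm g_u(\pm\sqrt d).
\end{align*}
Our parameters will ensure that $|h(t)|\le\varepsilon|t|$ on $|t|\le8d$ and $|g_u(t)|\le\varepsilon|t|^2$ on $|t|\le2\sqrt d$, for a small $\varepsilon$. Let $\mathcal E=\varepsilon^2d+s\log d$.

\emph{Step 1: rank-one tensors.} Since $u^\top Y=u^\top\bar S$, Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:test}
 \langle\T,u^{\otimes d}\rangle=(d-1)!!\,\exp\bigl(\mathsf a(u)+O(\mathcal E)\bigr).
\end{equation}
By Lemma~\ref{lem:coefficient}, $\hat w_k=\exp(h(k)+O(\varepsilon^2k+1))>0$ for $k\le d$. Let $\alpha$ be multinomial with $d$ trials and probabilities $u_a^2$. Then $\|u^{\otimes d}\|_{\hat w^{\pm1}}^2=\E\prod_a\hat w_{\alpha_a}^{\pm1}$. Cauchy's estimate gives $h'=O(\varepsilon)$ on $[0,d]$, so
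\[
 \sum_ah(\alpha_a)=2\mathsf b(u)+O(\varepsilon\|\alpha-\E\alpha\|_1).
\]
The $\ell_1$ norm is a maximum over $2^s$ sign vectors, so Hoeffding's lemma gives $\E\exp(\eta\|\alpha-\E\alpha\|_1)\le2^s\exp(\eta^2d/2)$ for $\eta>0$. Therefore
\begin{equation}\label{eq:rankone}
 \|u^{\otimes d}\|_{\hat w^{\pm1}}\le\exp\bigl(\pm\mathsf b(u)+O(\mathcal E)\bigr).
\end{equation}

\emph{Step 2: the norm as a maximum.} The Cauchy--Schwarz and triangle inequalities give
\[
 \max_u\frac{\langle\T,u^{\otimes d}\rangle}{\|u^{\otimes d}\|_{\hat w^{-1}}}
 \le\|\T\|_{\hat w}\le\E\|Y\|^d\cdot\max_u\|u^{\otimes d}\|_{\hat w}.
\]
Let $s'\le s$ be the rank of $\Pi$. For $y$ in the range of $\Pi$, the average of $(u^\top y)^d$ over $u$ is
\[
 \|y\|^d\prod_{i=0}^{d/2-1}\frac{1+2i}{s'+2i}\ge\|y\|^d(d+1)^{-s}.
\]
Hence $\E\|Y\|^d\le(d+1)^s\max_u\langle\T,u^{\otimes d}\rangle$. Together with \eqref{eq:test} and \eqref{eq:rankone}, this yields
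\begin{equation}\label{eq:sandwich}
 \max_u(\mathsf a+\mathsf b)-O(\mathcal E)\le\log\frac{\|\M\|_w}{(d-1)!!}\le\max_u\mathsf a+\max_u\mathsf b+O(\mathcal E).
\end{equation}

\emph{Step 3: isolating one cumulant.} Let $L$ be a large integer. In each case below we define a degree $q$, and we assume $d\ge L^q$.

If $w\not\equiv1$, let $j\ge2$ be least with $c_j\ne0$. Put $q=2j$, $\gamma=c_j/(2\,j!)$, $L_1=L$ and $L_2=d$. Taylor expansion gives
\[
 \mathsf a(u)=O(1),\qquad\mathsf b(u)=dL^{2-q}\Bigl(\gamma\sum_au_a^q+O(1/L)\Bigr).
\]
If $w\equiv1$, then $\nu$ is not Gaussian. Let $q\ge3$ be least with $\kappa_q\ne0$, and put $\gamma=\kappa_q/q!$, $L_1=1$ and $L_2=L$. Then $h=0$ and
\[
 \mathsf b(u)=0,\qquad\mathsf a(u)=dL^{2-q}\Bigl(\max_\pm\gamma\sum_a(\pm u_a)^q+O(1/L)\Bigr).
\]
In both cases the required bounds on $h$ and $g_u$ hold with $\varepsilon=O(L^{2-q})$. Let $\sigma$ be the sign of $\gamma$. Since $q\ge3$, \eqref{eq:sandwich} becomes
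\begin{equation}\label{eq:final}
 \frac{L^{q-2}}d\log\frac{\|\M\|_w}{(d-1)!!}=|\gamma|\opt(\Pi)+O\Bigl(\frac1L+\frac{L^{q-2}s\log d}{d}\Bigr).
\end{equation}

Take $L=s^{C+1}$ and $d=2L^{\lceil(q+1)/\delta\rceil}$, with $C$ from Lemma~\ref{lem:sphere}. Then $A$ and $d$ have polynomial size. An approximation of $\|\M\|_w$ within $\exp(d^{1-\delta})$ changes the left side of \eqref{eq:final} by at most $L^{q-2}d^{-\delta}\le1/L$. So it determines $|\gamma|\opt(\Pi)$ to within $O(1/L)$. A second call, with $\Pi$ replaced by $\mathbf e_1\mathbf e_1^\top$, determines $|\gamma|$ to the same accuracy, because that projector has $\opt=\pm1$. Since $|\opt(\Pi)|\le1$, we obtain $\opt(\Pi)$ to within $O(s^{-C-1})$. For large $s$ this solves the problem of Lemma~\ref{lem:sphere}.
\end{proof}

\section{Conclusions}

The formula of Pereira, Kileel and Kolda reaches beyond GMMs. It handles elliptical and some skewed components, all rotation-invariant weights, and corrections of bounded heavy degree. Among invariant weightings and exchangeable sources, this is as far as implicit evaluation can go, unconditionally for contraction programs and under standard conjectures in general. For entrywise weights and i.i.d.\ sources, any departure from the original setting makes even crude approximation NP-hard.

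These bounds concern evaluation of the objective for general matrices $A$, in the worst case and as the order grows. They do not apply to structured cases such as diagonal $A$, and they do not rule out estimating the parameters by other means. Several questions remain. Our exponents agree only up to a constant factor. We have not classified the weightings that lack relabeling symmetry. It would also be useful to know how much statistical efficiency can be gained with heavy degree one or two, where the cost is still moderate.

\appendix

\section{Supporting Lemmas and Technical Proofs}

\subsection{Completing proof of Theorem~\ref{thm:width}}\label{app:width}

\begin{proof}[Proof of Lemma~\ref{lem:networks}]
Summing out vertices along a tree decomposition evaluates each $h_H$ with width at most $\max\{2,t+1\}$.

For the converse, take a program of width $q$. Temporarily allow networks to have identity edges, isolated vertices and free vertices. We claim that each array is a linear combination of networks having a tree decomposition with bags of size at most $q$, one of which contains all free vertices. This holds for the initial arrays and is preserved by linear combinations. For an Einstein summation, attach the distinguished bags of the factors to a new bag that consists of the indices mentioned. If an index is repeated within a factor, we identify vertices lying in a common bag, which preserves the decomposition. This proves the claim. Now contract the identity edges, and replace unmarked isolated vertices by factors $n$. The output becomes a linear combination of polynomials $h_H$ of treewidth at most $q-1$. Each $h_H$ is homogeneous, so we may discard those of degree greater than $2d$.

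It remains to show that the $h_H$ of degree at most $2d$ are linearly independent. In a vanishing combination, choose a network $H$ with nonzero coefficient and with the most vertices. It has at most $4d\le n$ vertices, so it has an injective map into $[n]$. The resulting monomial involves $|V(H)|$ distinct indices. Within the combination, it can therefore arise only from an injective map of a network isomorphic to $H$. Its coefficient is nonzero, a contradiction.
\end{proof}

\subsection{Completing proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
It is NP-complete to decide whether variables can be assigned so that each of a given list of three-element sets has exactly one true variable \citep{Schaefer}. Number the variables $1,\dots,b-1$, and let
\[
 V=\{x\in\R^b:\ x_i+x_j+x_l+x_b=0\text{ for each listed set }\{i,j,l\}\}.
\]
This space contains $(1,\dots,1,-3)$, so it is nonzero. For a unit vector $x\in V$, put $y_i=x_i^2$.

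If the instance is satisfiable, then $V$ contains a vector of signs, so $y$ can be uniform. Conversely, suppose $\min|x_i|>\frac12\max|x_i|$. Then each equation has two positive and two negative terms, and declaring $i$ true when $x_ix_b>0$ solves the instance. So in the unsatisfiable case, every $y$ has two entries that differ by at least $3/(4b)$.

Call a continuous symmetric function $\Phi$ on the simplex \emph{balancing} if replacing any two entries $y_1,y_2$ by their mean raises it by at least $2^{-q}|y_1-y_2|^q$. Such a function is largest at the uniform vector. Its maximum over unit $x\in V$ equals this value in the satisfiable case, and is smaller by at least $(3/(8b))^q$ otherwise. In each of three cases we now give a balancing function and an integer matrix $B$ with $B^\top B=\beta I$, where $\beta$ and the number $s\ge b$ of rows are polynomial in $b$.

\emph{Case 1: $q$ even and $\sigma=-1$.} Take $B=I$ and $\Phi(y)=-\sum_iy_i^{q/2}$. Write $y_1,y_2=\bar y\pm\eta$ with $0\le\eta\le\bar y$. By the binomial theorem, averaging raises $\Phi$ by at least $2\bar y^{q/2-2}\eta^2\ge\eta^q$.

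\emph{Case 2: $q$ even and $\sigma=1$.} Let the rows of $B$ form a sample space of uniform $q$-wise independent signs. Such a space can be constructed in time $b^{O(q)}$ \citep{ABI}. Then $\beta=s$ and $\sum_a(Bx)_a^q=s\,\Phi(y)$, where $\Phi(y)=\E(\sum_i\epsilon_i\sqrt{y_i})^q$ with independent signs $\epsilon_i$. We quantify the Schur concavity of this function \citep{Eaton}. For fixed $y_3,\dots,y_b$, it is a nonnegative combination of the quantities
\[
 \E(\epsilon_1\sqrt{y_1}+\epsilon_2\sqrt{y_2})^{2j}=\sum_l\binom j{2l}(y_1+y_2)^{j-2l}(4y_1y_2)^l,
\]
in which $j=q/2$ has coefficient one. Averaging raises $4y_1y_2$ by $(y_1-y_2)^2$. So no term decreases, and the term with $j=q/2$ and $l=1$ rises by at least $|y_1-y_2|^{q/2}$.

\emph{Case 3: $q$ odd.} Add variables $z_0$ and $z=(z_{ij})_{i<j}$. Let $\xi=(x,z_0,z)$ and $P(\xi)=z_0^{q-3}\sum_{i<j}z_{ij}x_ix_j$. Apply to each monomial the polarization identity
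\[
 2^qq!\,t_1\cdots t_q=\sum_{\epsilon\in\{\pm1\}^q}\bigl(\epsilon_1\cdots\epsilon_q\,\epsilon^\top t\bigr)^q ,
\]
and take the resulting linear forms as rows. The sum of their squares is a diagonal form with even coefficients. Appending pairs of rows $\pm\xi_i$ equalizes these coefficients and does not change the sum of $q$th powers. So $B^\top B=\beta I$ and $\sum_a(B\xi)_a^q=2^qq!\,P(\xi)$. By Cauchy--Schwarz in $z$, the maximum of $\sigma P$ over unit $\xi$ with $x\in V$ is
\[
 \gamma_q\max_{x\in V,\ \|x\|=1}\Phi(y)^{1/2},\qquad\Phi(y)=\sum_{i<j}y_iy_j\le1,
\]
where $\gamma_q>0$ is the maximum of $t_1^{q-3}t_2t_3^2$ on the unit sphere of $\R^3$. Averaging raises $\Phi$ by $(y_1-y_2)^2/4$.

In each case, let $\Pi$ project onto the image under $B$ of the subspace defined by $x\in V$. It is rational and computable in polynomial time, and $B/\sqrt\beta$ is an isometry. Hence $\opt(\Pi)$ takes an explicitly computable value in the satisfiable case, and is smaller by at least $b^{-O(1)}$ otherwise.
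\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coefficient}]
Cauchy's estimates give $h'=O(\varepsilon)$ and $h''=O(\varepsilon/k)$ on $|t|\le4k$. So $t_0+t_0h'(t_0)=k$ has a real solution $t_0=k(1+O(\varepsilon))$. For $t=t_0e^{i\theta}$ with $|\theta|\le\pi$,
\[
 t+h(t)-t_0-h(t_0)-ik\theta=k(e^{i\theta}-1-i\theta)+O(\varepsilon k\theta^2).
\]
The average over $\theta$ of $\exp(k(e^{i\theta}-1-i\theta))$ is $k^ke^{-k}/k!$, which has order $k^{-1/2}$. Since $\cos\theta-1\le-2\theta^2/\pi^2$, the error term changes this average by
\[
 O\Bigl(\int\varepsilon k\theta^2e^{-k\theta^2/\pi^2}\,\mathrm d\theta\Bigr)=O(\varepsilon k^{-1/2}).
\]
Cauchy's integral formula now gives
\[
 k!\,[t^k]e^{t+h(t)}=(1+O(\varepsilon))\exp\bigl(h(t_0)+t_0-k-k\log(t_0/k)\bigr),
\]
and the exponent is $h(k)+O(\varepsilon^2k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Put $t=\sqrt d$. Replacing $Y$ by $-Y$ if necessary, assume $g(t)\ge g(-t)$. The function $\psi(y)=y^de^{-ty}$ is nonnegative, and on $y\ge0$ it is largest at $y=t$. By Stirling's formula, $\psi(t)e^{t^2/2}=(d/e)^{d/2}$ is within a constant factor of $(d-1)!!$. The upper bound follows from $Y^d\le\psi(t)(e^{tY}+e^{-tY})$.

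For the lower bound, write $\E Y^d=\E e^{tY}\cdot\E_t\psi(Y)$, where $\E_t$ refers to the law tilted by $e^{tY}$. Under this law, $Y$ has mean $t+g'(t)=t(1+O(\varepsilon))$ and variance $1+g''(t)=1+O(\varepsilon)$. By Chebyshev's inequality, with probability at least $1/2$ we have $|Y-t|=O(\varepsilon t+1)\le t/2$. On this event, $\psi(Y)\ge\psi(t)\exp(-(Y-t)^2)\ge\psi(t)\exp(-O(\varepsilon^2d+1))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1986)]{ABI}
N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.

\bibitem[Balanov et~al.(2026)]{BBE}
A.~Balanov, T.~Bendory and D.~Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095, 2026.

\bibitem[Baldoni et~al.(2011)]{BBDKV}
V.~Baldoni, N.~Berline, J.~A. De~Loera, M.~K\"oppe and M.~Vergne. How to integrate a polynomial over a simplex. \emph{Math. Comp.} 80, 2011.

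\bibitem[Barak et~al.(2012)]{BBHKSZ}
B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.

\bibitem[Barvinok(1993)]{Barvinok}
A.~Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.} 10, 1993.

\bibitem[Bl\"aser and Engels(2019)]{BE}
M.~Bl\"aser and C.~Engels. Parameterized Valiant's classes. \emph{IPEC}, 2019.

\bibitem[Bl\"aser and Jindal(2019)]{BJ}
M.~Bl\"aser and G.~Jindal. On the complexity of symmetric polynomials. \emph{ITCS}, 2019.

\bibitem[Blekherman and Teitler(2015)]{BT}
G.~Blekherman and Z.~Teitler. On maximum, typical and generic ranks. \emph{Math. Ann.} 362, 2015.

\bibitem[Chabaud and Walschaers(2023)]{CW}
U.~Chabaud and M.~Walschaers. Resources for bosonic quantum computational advantage. \emph{Phys. Rev. Lett.} 130, 2023.

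\bibitem[Chen et~al.(2025)]{CLZ}
X.~Chen, L.~Liu and R.~Zhang. On computing and the complexity of computing higher-order $U$-statistics, exactly. arXiv:2508.12627, 2025.

\bibitem[Curticapean(2021)]{Curticapean}
R.~Curticapean. A full complexity dichotomy for immanant families. \emph{STOC}, 2021.

\bibitem[Curticapean et~al.(2017)]{CDM}
R.~Curticapean, H.~Dell and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. \emph{STOC}, 2017.

\bibitem[Dawar et~al.(2025)]{DPS25}
A.~Dawar, B.~Pago and T.~Seppelt. Symmetric algebraic circuits and homomorphism polynomials. Preprint, 2025.

\bibitem[Dwivedi et~al.(2026)]{DPS26}
P.~Dwivedi, B.~Pago and T.~Seppelt. Lower bounds in algebraic complexity via symmetry and homomorphism polynomials. arXiv:2601.09343, 2026.

\bibitem[Eaton(1970)]{Eaton}
M.~L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.} 41, 1970.

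\bibitem[Grohe and Marx(2009)]{GM}
M.~Grohe and D.~Marx. On tree width, bramble size, and expansion. \emph{J. Combin. Theory Ser. B} 99, 2009.

\bibitem[Hansen(1982)]{Hansen}
L.~P. Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.

\bibitem[Hillar and Lim(2013)]{HL}
C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM} 60, 2013.

\bibitem[Isserlis(1918)]{Isserlis}
L.~Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika} 12, 1918.

\bibitem[Marcus et~al.(2018)]{MSS}
A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47, 2018.

\bibitem[Markov and Shi(2008)]{MS}
I.~L. Markov and Y.~Shi. Simulating quantum computation by contracting tensor networks. \emph{SIAM J. Comput.} 38, 2008.

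\bibitem[Pereira et~al.(2022)]{PKK}
J.~M. Pereira, J.~Kileel and T.~G. Kolda. Tensor moments of Gaussian mixture models: Theory and applications. arXiv:2202.06930, 2022.

\bibitem[Schaefer(1978)]{Schaefer}
T.~J. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.

\bibitem[Sherman and Kolda(2020)]{SK}
S.~Sherman and T.~G. Kolda. Estimating higher-order moments using symmetric tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 41, 2020.

\bibitem[Valiant(1979)]{Valiant}
L.~G. Valiant. Completeness classes in algebra. \emph{STOC}, 1979.

\bibitem[Zhang et~al.(2025)]{ZMXS}
L.~Zhang, O.~Mickelin, S.~Xu and A.~Singer. Diagonally-weighted generalized method of moments estimation for Gaussian mixture modeling. arXiv:2507.20459, 2025.

\bibitem[Zhang and Kileel(2022)]{ZK}
Y.~Zhang and J.~Kileel. Moment estimation for nonparametric mixture models through implicit tensor decomposition. arXiv:2210.14386, 2022.

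\end{thebibliography}

\end{document}
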